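# On the Faces of the Constant-Capacity Wagner-Whitin Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the polyhedron of $n$-period lot-sizing with Wagner-Whitin costs, positive demands, a constant batch size and a bound on the number of batches in each period. Pereira and Wolsey characterized its bounded faces of maximal dimension in the uncapacitated case. We extend their characterization to arbitrary batch sizes and bounds, and describe the bounded faces of every dimension by $O(n)$ constraints. The largest possible number of bounded $n$-dimensional faces is determined exactly. It is of order $5^n/n^{3/2}$, against $4^n/n^{3/2}$ without capacities, and the base 5 is already reached with 0-1 set-ups. Separation and face location take $O(n\log n)$ operations. With 0-1 set-ups, the same bound holds for decomposing a point, in compact form, into extreme points and rays, and this is optimal for decision trees. Adjacency can be tested in $O(n)$, and for positive storage costs the optimal face can be found in $O(n^2)$.

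**Keywords:** Lot-Sizing, Constant Capacity, Wagner-Whitin costs, Bounded Faces, Adjacency, Mixing Sets.

## 1 Introduction

In lot-sizing with constant batches, demands $d_1,\dots,d_n>0$ are met from stock or by production in batches of a fixed size, which we scale to 1. At most $v_t$ batches are available in period $t$, where $v_t$ is a positive integer. With $x_t$ the production, $s_t$ the stock and $y_t$ the number of batches, the constraints are

$$s_{t-1}+x_t=d_t+s_t,\quad 0\le x_t\le y_t,\quad s_{t-1}\ge 0,\quad y_t\in\{0,\dots,v_t\}\qquad (t=1,\dots,n).$$

The initial stock is a variable, and $s_n=0$. Eliminating $x$ turns a linear objective into $\sum_{k=0}^{n-1}h_ks_k+\sum_{t=1}^nf_ty_t$ plus a constant. The costs are *Wagner-Whitin* [13] if $h\ge0$, and it is then optimal to keep the least stock compatible with $y$.

Write $D_t=d_1+\dots+d_t$ and $z_t=y_1+\dots+y_t$, with $D_0=z_0=0$, and let $B=\{y\in R^n:0\le y\le v\}$. The problem becomes a linear program over $Q_n=\mathrm{conv}(X_n)$, where

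$$X_n=\{(s,y)\in R^n_+\times(B\cap Z^n):\ s_k+z_t-z_k\ge D_t-D_k\text{ for }0\le k<t\le n\}.$$

We call $v=(1,\dots,1)$ the *0-1 case*. If in addition $D_n<1$, then $Q_n$ is the uncapacitated Wagner-Whitin polyhedron $P_n$.

Pochet and Wolsey [8] described $Q_n$ in the 0-1 case by exponentially many inequalities, which they separated in $O(n^2\log n)$. These are now understood as mixing inequalities; see Günlük and Pochet [2] and Miller and Wolsey [5]. Yu and Küçükyavuz [14] recently derived such convex hull results from $L^\natural$-convexity [6]. Van Vyve [11] finds one optimal solution in $O(n^2\log n)$.

The work closest to ours is that of Pereira and Wolsey [7] on $P_n$. They showed that its bounded $n$-dimensional faces correspond to certain nondecreasing sequences, and are counted by the Catalan number $\mathrm{Cat}_n=\frac1{n+1}\binom{2n}{n}$. They also gave an $O(n^2)$ decomposition into extreme points and rays, an $O(n)$ adjacency test and an $O(n^2)$ algorithm for the optimal face. They closed by asking whether this geometry extends to the more complicated polyhedra of [8].

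We answer this question for constant capacities. It follows from $L^\natural$-convexity that the bounded faces project onto unions of cells of the alcove triangulation [4], which has $n!$ simplices in the unit cube. The difficulty is to decide which simplices merge, and we know of no earlier answer for $Q_n$.

Section 2 contains the main results. We describe all bounded faces, list those of dimension $n$ without repetition, and give a sharp bound on their number. We then reduce both the $O(n^2\log n)$ separation bound of [8] and, for output in compact form, the $O(n^2)$ decomposition bound of [7] to $O(n\log n)$. Section 3 treats adjacency, and Section 4 the optimal face. Arithmetic operations, comparisons and rounding have unit cost throughout.

## 2 The Bounded Faces of $Q_n$

Given $y\in B$, $a\in R$ and $0\le k\le n$, let

$$g_t(a)=z_t+\lceil a-D_t\rceil,\qquad \Phi_k(a)=\min_{k\le t\le n}g_t(a),$$

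and let $T_k(a)$ be the set of indices attaining the minimum. Primes denote the same objects for a second point $y'$. Put $W_k=(D_k-1,D_k]$ and

$$\sigma_k(y)=\int_{W_k}(z_k-\Phi_k(a))\,da,\qquad \sigma=(\sigma_0,\dots,\sigma_{n-1}).$$

Note that $\sigma_n=0$.

**Observation 1** *$\Phi_k$ is a nondecreasing, left-continuous step function. It satisfies $\Phi_k(a+1)=\Phi_k(a)+1$, and $T_k(a+1)=T_k(a)$. For $k<n$ and $a\in W_k$, $\Phi_k(a)=\min\{z_k,\Phi_{k+1}(a)\}$.*

For $0\le\theta<1$, let $y^\theta$ be the vector with partial sums $\lfloor z_t+\theta\rfloor$. This rounding is standard [1, 6], and the next proposition is in substance known [5, 8, 14]. We prove it in the form needed below.

**Proposition 2.1**
*i) For integer $y\in B$, $\sigma_k(y)=\max_{t\ge k}\{D_t-D_k-z_t+z_k\}$. Hence $\sigma_k(y)=(\sigma_{k+1}(y)+d_{k+1}-y_{k+1})^+$.*
*ii) For $y\in B$, we have $y^\theta\in B\cap Z^n$ and $(\sigma(y),y)=\int_0^1(\sigma(y^\theta),y^\theta)\,d\theta$.*
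*iii) $Q_n=\{(s,y):y\in B,\ s\ge\sigma(y)\}$.*

**Proof.** We use $\int_0^1\lfloor x+\theta\rfloor d\theta=x$.

i) If $S$ is the maximum, then $z_k-\Phi_k(a)=\lfloor S+D_k-a\rfloor$. Integrate over $W_k$.

ii) Rounding is monotone and commutes with adding integers. So it preserves the bounds and replaces $\Phi_k(a)$ by $\lfloor\Phi_k(a)+\theta\rfloor$. Integrate over $\theta$.

iii) Each $\sigma_k$ is an integral of maxima of affine functions, so the set on the right is convex. It contains $X_n$ by i), and lies in $Q_n$ by ii). ∎

The points of the sets $D_t+Z$, $t\ge k$, cut $W_k$ into finitely many intervals $(\alpha,\beta]$, on which all the $g_t$ with $t\ge k$ are constant. Thus $Q_n$ is described by the bounds on $y$ and the inequalities

$$s_k\ge\int_{W_k}(z_k-g_{\pi(a)}(a))\,da,\tag{1}$$

where $\pi$ chooses an index in $\{k,\dots,n\}$ on each interval. Inequality (1) is tight at $(\sigma(y),y)$ exactly when $\pi(a)\in T_k(a)$ for all $a\in W_k$.

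Let $F(y)$ be the smallest face containing $(\sigma(y),y)$. Setting the tight inequalities to equality gives the following.

**Observation 2** *$F(y)$ consists of the points $(\sigma(y'),y')$, $y'\in B$, such that every bound tight at $y$ is tight at $y'$, and $T_k(a)\subseteq T'_k(a)$ for all $k$ and $a$.*

In particular $F(y)$ is bounded. Conversely, a face containing a point with $s_k>\sigma_k(y)$ contains a ray. So every nonempty bounded face is some $F(y)$, and has dimension at most $n$.

For $k<n$, call the values of $\Phi_{k+1}$ on $W_k$ the *levels* of $k$. Each level equals $g_t(a)$ for some $a\in W_k$ and $t\in T_{k+1}(a)$. It is therefore the value at $y$ of an affine form $z_t+i$ with $t>k$ and $i\in Z$. Fix one such form for each level.

Let $\lambda_k^-$ be the form of the largest level that is at most $z_k$, and $\lambda_k^+$ that of the smallest level that is at least $z_k$. A missing form is taken to be $-\infty$ or $+\infty$ respectively. If $z_k$ equals a level with form $z_t+i$, we say that $k$ is *tied to* $t$.

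The graph $H(y)$ has nodes $0,\dots,n$. It has an edge $\{k,t\}$ when $k$ is tied to $t$, and an edge $\{t-1,t\}$ when $y_t\in\{0,v_t\}$.

**Theorem 2.2** *For every $y\in B$, the face $F(y)$ consists of the points $(\sigma(y'),y')$, $y'\in B$, such that*

$$\lambda_k^-(y')\le z'_k\le\lambda_k^+(y')\quad\text{for }0\le k<n,\qquad y'_t=y_t\quad\text{whenever }y_t\in\{0,v_t\}.\tag{2}$$

*Its dimension is one less than the number of components of $H(y)$.*

**Proof.** We verify the inclusions of Observation 2 by downward induction on $k$. They are trivial for $k=n$. Suppose that $T_{k+1}(a)\subseteq T'_{k+1}(a)$ for all $a$.

For $a\in W_k$, the set $T_k(a)$ is $\{k\}$, $\{k\}\cup T_{k+1}(a)$ or $T_{k+1}(a)$, according as $z_k$ is less than, equal to or greater than $\Phi_{k+1}(a)$. Hence the inclusions hold for $k$ if and only if, for all $a\in W_k$,

$$z_k\le\Phi_{k+1}(a)\Rightarrow z'_k\le\Phi'_{k+1}(a),\qquad z_k\ge\Phi_{k+1}(a)\Rightarrow z'_k\ge\Phi'_{k+1}(a).\tag{3}$$

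Suppose that $a<\bar a$ and $\Phi_{k+1}(a)=\Phi_{k+1}(\bar a)$. Any $t\in T_{k+1}(\bar a)$ then lies in $T_{k+1}(a)$ and has $\lceil a-D_t\rceil=\lceil\bar a-D_t\rceil$. By the induction hypothesis, $\Phi'_{k+1}(a)=\Phi'_{k+1}(\bar a)$.

So on the interval where $\Phi_{k+1}$ takes a given level, $\Phi'_{k+1}$ is constant and equals the form of that level evaluated at $y'$. As $\Phi'_{k+1}$ is nondecreasing, (3) reduces to the two inequalities for $z'_k$ in (2).

The constraints on $y'$ that are tight at $y$ are equations fixing $z'_i-z'_j$ for the edges $\{i,j\}$ of $H(y)$. All the others are strict at $y$. Since $z'_0=0$, the dimension formula follows. ∎

To list the faces we must know how the levels change with $k$. The *front* $A_k$ is the set of points at which $\Phi_k$ jumps. It is invariant under integer translation, and $A_n=D_n+Z$. If $a^*$ is the first point of $A_k$ not below $a$, then $\Phi_k(a)=\Phi_k(a^*)$. Put

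$$b_k=\min\{a\in A_{k+1}:a\ge D_k\},\qquad E_k=A_{k+1}\cap(D_k-1,b_k].\tag{4}$$

**Proposition 2.3** *The levels of $k$ are the values $\Phi_{k+1}(a)$, $a\in E_k$, and they increase strictly with $a$.*
*i) If $z_k\ge\Phi_{k+1}(b_k)$, then $\Phi_k=\Phi_{k+1}$.*
*ii) Otherwise, let $c$ be the first point of $E_k$ with $\Phi_{k+1}(c)\ge z_k$. Then*

$$A_k=\big(A_{k+1}\setminus([c,D_k]+Z)\big)\cup(D_k+Z),\tag{5}$$

*where $[c,D_k]$ is empty if $c>D_k$. Also $\Phi_k(D_k)=z_k$, and $\Phi_k=\Phi_{k+1}$ at the points that are not deleted.*

**Proof.** The first assertion follows from (4), and i) from Observation 1. In ii), the function $\min\{z_k,\Phi_{k+1}\}$ jumps at a point $a\in W_k$, $a<D_k$, exactly when $a\in A_{k+1}$ and $\Phi_{k+1}(a)<z_k$. Finally $\Phi_k(D_k)=z_k$, whereas just to the right of $D_k$ we have $\Phi_k=\min\{z_k+1,\Phi_{k+1}\}>z_k$. ∎

Give the points of $A_n$ the *label* $n$, and those inserted in (5) the label $k$. If $a\in A_k$ has label $t$, then $\Phi_k(a)$ is the value of the form

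$$\ell_k(a)=z_t+(a-D_t).$$

The following procedure uses only the data $d$ and $v$. Start with $A_n=D_n+Z$ and $L_n=U_n=D_n$. For $k=n-1,\dots,0$, define $b_k$ and $E_k$ by (4), and make a choice of one of two types.

* **(a)** Choose $c_k\in E_k$ with $c_k>L_{k+1}-v_{k+1}$. Define $A_k$ and its labels by (5) with $c=c_k$, and set $L_k=U_k=D_k$.
* **(b)** Provided that $b_k<U_{k+1}$, choose $c_k=\infty$. Set $A_k=A_{k+1}$, $L_k=\max\{L_{k+1}-v_{k+1},b_k\}$ and $U_k=U_{k+1}$.

A sequence $(c_{n-1},\dots,c_0)$ obtained in this way is *admissible*. Let $c_k^-$ be the last point of $E_k$ below $c_k$, or $-\infty$ if there is none. We put $\ell_{k+1}(\pm\infty)=\pm\infty$.

**Theorem 2.4** *The bounded $n$-dimensional faces of $Q_n$ are in bijection with the admissible sequences. The face of a sequence is given by $y\in B$ and, for $0\le k<n$,*

$$\ell_{k+1}(c_k^-)\le z_k\le\ell_{k+1}(c_k),\tag{6}$$

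$$s_k=z_k-\int_{W_k}\ell_k(a^*)\,da.$$

**Proof.** Consider arbitrary choices $c_j\in E_j\cup\{\infty\}$ for $j\ge k$, with the fronts updated as in (a) and (b). Let $\Omega_k$ be the set of vectors $(z_k,\dots,z_n)$ that satisfy (6) strictly for all $j\ge k$, and satisfy $0<z_j-z_{j-1}<v_j$ for all $j>k$. These conditions are invariant under a common translation, so we ignore the normalization $z_0=0$.

By Proposition 2.3, at each point of $\Omega_k$ the front of $\Phi_k$ is $A_k$, and $\Phi_k=\ell_k$ on $A_k$. By Theorem 2.2, $F(y)$ has dimension $n$ exactly when $H(y)$ has no edge. This means that $z$ lies in $\Omega_0$ for some sequence. That sequence is determined by $y$, and (2) then becomes (6). So it remains to show that $\Omega_0\ne\emptyset$ exactly for the admissible sequences.

Call the $z_t$ for which $t$ is a label of $A_k$ the *label variables*. We prove the following by downward induction.

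*Claim. $\Omega_k\neq\emptyset$ if and only if the choices obey (a) and (b). In that case, the projection of $\Omega_k$ onto $z_k$ and the label variables is described by two conditions:*

* *$\ell_k$ is strictly increasing on $A_k$;*
* *$\ell_k(L_k)<z_k<\ell_k(U_k)$ if $L_k<U_k$, and $z_k=\ell_k(U_k)$ if $L_k=U_k$.*

The procedure keeps $L_k,U_k\in A_k$ and $U_k\ge D_k$. The first condition can always be met, by taking $z_t=D_t$. The claim is clear for $k=n$.

Assume it for $k+1$, with $\Omega_{k+1}\ne\emptyset$. The new constraints involve only $z_k$, $z_{k+1}$ and the label variables of $A_{k+1}$. Fix the latter so that $\ell=\ell_{k+1}$ is strictly increasing. A feasible $z_{k+1}$ with $0<z_{k+1}-z_k<v_{k+1}$ exists if and only if

$$\ell(L_{k+1}-v_{k+1})<z_k<\ell(U_{k+1}).$$

This interval meets $(\ell(c_k^-),\ell(c_k))$ if and only if

$$L_{k+1}-v_{k+1}<c_k\quad\text{and}\quad c_k^-<U_{k+1}.\tag{7}$$

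Now $b_k\le U_{k+1}$, because $U_{k+1}\in A_{k+1}$ and $U_{k+1}>D_k$. So for finite $c_k$ the second inequality in (7) is automatic, and (7) is the condition in (a). For $c_k=\infty$ we have $c_k^-=b_k$, and (7) is the condition in (b). In the latter case the two intervals intersect in $(\ell(L_k),\ell(U_k))$, as claimed.

In case (a), $z_k=\ell_k(D_k)$ is itself a label variable. Let $\Pi$ be the convex set of values of the label variables for which $\ell_k$ is strictly increasing. The projection of $\Omega_k$ is a nonempty subset of $\Pi$. It is described by inequalities $z_i-z_j<m$ with $m\in Z$, since Fourier-Motzkin elimination preserves this form.

No hyperplane $z_i-z_j=m$ with $i\neq j$ meets $\Pi$, because on such a hyperplane $\ell_k$ would take the same value at two points. So each of these inequalities, being satisfied somewhere in $\Pi$, holds throughout $\Pi$. The projection is therefore $\Pi$. ∎

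For $P_n$, the front $A_k$ is $\{D_k,\dots,D_{\tau(k+1)}\}+Z$ for some index $\tau(k+1)$, with $\tau(n+1)=n$. Then $b_k=U_{k+1}$, so (b) never occurs, and (a) allows exactly $k+1\le\tau(k+1)\le\tau(k+2)$. This is the characterization in [7, Theorem 2.2].

Capacities can increase the number of faces by an exponential factor. Let

$$N_n=\sum_{j=0}^n\binom nj\mathrm{Cat}_{j+1},$$

so that $N_0,N_1,\ldots=1,3,10,36,137,\ldots$ Since $\mathrm{Cat}_{j+1}=\Theta(4^j(j+1)^{-3/2})$ and the weights $\binom nj4^j$ concentrate near $j=4n/5$, we have $N_n=\Theta(5^n/n^{3/2})$.

**Theorem 2.5** *Let $\nu$ be the number of bounded $n$-dimensional faces of $Q_n$.*
*i) $\nu\le N_n$.*
*ii) $\nu=N_n$ if $d_t\ge1$ and $v_t\ge d_t+2$ for all $t$, and no $D_t-D_k$ with $k<t$ is an integer.*
*iii) In the 0-1 case with $n\ge3$ and $d_t=\frac12-\varepsilon$ for all $t$, where $0<\varepsilon<\frac1{2n}$,*

$$\nu\ge N_{\lceil(n-3)/2\rceil}N_{\lfloor(n-3)/2\rfloor}=\Omega(5^n/n^3).$$

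**Proof.** i) Suppose that the current front has $\mu$ points modulo 1. A step of type (b) leaves it unchanged. A step of type (a) deletes between 0 and $\mu$ points and inserts one, and the number deleted determines $c_k$.

So an admissible sequence is determined by the positions of its $j$ steps of type (a), and by the resulting sizes $1=\mu_0,\mu_1,\dots,\mu_j$. These satisfy $1\le\mu_i\le\mu_{i-1}+1$. There are $\mathrm{Cat}_{j+1}$ such sequences of sizes [10].

ii) Here $D_k\notin A_{k+1}$, so $E_k$ has $\mu+1$ points, one for each number of deletions. We show that every choice is allowed, with the invariant $L_k<D_k+1$. If the invariant holds for $k+1$, then

$$L_{k+1}-v_{k+1}<D_k-1,\qquad b_k<D_k+1\le D_{k+1}\le U_{k+1}.$$

So all choices are allowed, and $L_k\le b_k<D_k+1$.

iii) Translate so that $D_n=0$, and index the steps by $j=n-k$. The point treated at step $j$ is $e_j=-j/2+j\varepsilon$. Modulo 1, the points with $j$ even lie in $[0,\frac12)$ and those with $j$ odd lie in $(\frac12,1)$. Within each group they increase with $j$.

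Call the points of $\{e_0,e_1\}+Z$ *guards*, and let $\gamma_j$ be the first guard strictly above $e_j$. Thus $\gamma_j=-(j-1)/2$ for odd $j$, and $\gamma_j=-(j-1)/2+\varepsilon$ for even $j$. In particular $\gamma_{j+1}=\gamma_{j-1}-1$.

Choose $c=\gamma_j$ at steps $j=1,2,3$. At each later step, choose either $\infty$ or any point of the current front in $(\gamma_{j+1},\gamma_j]$. No guard is ever deleted, so $b=\gamma_j$ at step $j$.

By induction, $L\le\gamma_j$ after step $j$. Hence before step $j$ we have $L-1\le\gamma_{j+1}$, and all our choices of type (a) are allowed. For $j\ge4$ we have $U\ge e_{j-1}>\gamma_j$, so (b) is allowed too.

The points of the front in $(\gamma_{j+1},\gamma_j)$ represent exactly the non-guards with the parity of $j$. After step 3 there is one of each parity. From then on the two groups evolve independently, each by the rules counted in i). They share the remaining $n-3$ steps as evenly as possible. ∎

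We turn to algorithms. The tree used below is an adaptation of the staircase structure of Kung, Luccio and Preparata [3].

**Theorem 2.6** *Given $(s,y)$ with $y\in B$, the following can be done in $O(n\log n)$ operations.*
*i) Compute $\sigma(y)$, the system (2) and $\dim F(y)$.*
*ii) If $(s,y)\notin Q_n$, find a most violated inequality (1).*
*iii) If $(s,y)\in Q_n$, write it as a convex combination of at most $n+1$ points $(\sigma(y^i),y^i)\in X_n$, plus a nonnegative combination of the $n$ extreme rays. In the 0-1 case these points are extreme points of $Q_n$. The output consists of the multipliers, the first vector $y^i$, and the $O(n)$ coordinate changes that generate the others in turn.*

**Proof.** i) Store the front modulo 1, with its labels, in a balanced search tree. For $k=n-1,\dots,0$, locate $b_k$ and scan $E_k$ downwards until a level below $z_k$ is met or $E_k$ is exhausted. This gives $\lambda_k^\pm$ and the update of Proposition 2.3. All but at most two of the points scanned are deleted, and at most one point is inserted. So there are $O(n)$ tree operations in total.

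Since $\Phi_{k+1}(a+1)=\Phi_{k+1}(a)+1$, moving a window of length 1 to the left by $d_{k+1}$ lowers the integral of $\Phi_{k+1}$ by $d_{k+1}$. Observation 1 then gives

$$\sigma_k(y)=\sigma_{k+1}(y)+d_{k+1}-y_{k+1}+\int_{W_k}(\Phi_{k+1}(a)-z_k)^+\,da.$$

The last integral is a sum over the points scanned. Finally, $H(y)$ has at most $2n$ edges.

ii) Choose $k$ maximizing $\sigma_k(y)-s_k$. Repeat the computation down to $k$, and let $\pi(a)$ be the label of $a^*$.

iii) Sort the fractional parts of the $z_t$. As $\theta$ increases, each $\lfloor z_t+\theta\rfloor$ changes at most once, and each change affects at most two coordinates of $y^\theta$. Now apply Proposition 2.1 ii). The rays have multipliers $s_k-\sigma_k(y)$. In the 0-1 case each $y^\theta$ is a vertex of $B$, so $(\sigma(y^\theta),y^\theta)$ is extreme. ∎

Any one of the points in iii) can be written out in $O(n)$ by Proposition 2.1 i). Writing out all of them takes quadratic time, as in [7]. For the compact form, the classical volume argument for covering a cube by simplices gives a matching lower bound.

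**Proposition 2.7** *In the 0-1 case, consider a decision tree whose tests have at most three outcomes and whose leaves each name at most $n+1$ extreme points. Suppose that for every $y\in B$, the point $(\sigma(y),y)$ is a convex combination of those named at its leaf. Then the tree has depth $\Omega(n\log n)$.*

**Proof.** By Hadamard's inequality, the convex hull of $n+1$ points of $\{0,1\}^n$ has volume at most $n^{n/2}/n!$. The hulls at the leaves cover the cube. So there are at least $n!/n^{n/2}\ge(\sqrt n/e)^n$ leaves. ∎

**Example.** Take $d=(0.1,0.5,0.9)$ and $v=(1,1,1)$. The admissible sequences $(c_2,c_1,c_0)$ are

* $(1.5,\,0.5,\,c_0)$ with $c_0\in\{-0.5,-0.4,0.1\}$;
* $(1.5,\,\infty,\,c_0)$ with $c_0\in\{-0.4,0.5,\infty\}$.

So there are six bounded 3-dimensional faces, whereas $P_3$ has five.

The point $y=(0.6,0.2,0.3)$ has sequence $(1.5,\infty,0.5)$. Its face is given within the cube by $y_2+y_3\le1$ and $y_1+y_2\le1\le y_1+y_2+y_3$. We obtain $\sigma(y)=(0.47,0.93,0.63)$ and

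$$y=0.2\,(0,0,1)+0.2\,(0,1,0)+0.5\,(1,0,0)+0.1\,(1,0,1).$$

## 3 Adjacent Vertices

We identify a vertex $(\sigma(y),y)$ with the integer vector $y$. Let $y$ and $y'$ be distinct vertices. Write $s=\sigma(y)$, $s'=\sigma(y')$ and $w=(y+y')/2$, and let $\zeta_t$ be the partial sums of $w$.

**Proposition 3.1** *The vertices $y$ and $y'$ are adjacent if and only if $\sigma(w)=(s+s')/2$ and $H(w)$ has exactly two components. This can be tested in $O(n)$.*

**Proof.** Two vertices are adjacent exactly when the smallest face containing their midpoint is the segment between them. The criterion thus follows from Theorem 2.2.

At $w$, all values of $\Phi_k$ are multiples of $\frac12$. So every front has at most two points modulo 1, and the algorithm of Theorem 2.6 i) runs in linear time. ∎

In the 0-1 case the criterion can be read directly from the two production plans. Let $t_1<\dots<t_r$ be the periods in which $y$ and $y'$ differ. Put $t_0=0$ and $t_{r+1}=n+1$, and define the *blocks* $I_i=\{t_i,\dots,t_{i+1}-1\}$ for $0\le i\le r$.

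**Theorem 3.2** *In the 0-1 case, $y$ and $y'$ are adjacent if and only if, for every $i$ with $1\le i<r$,*
*i) $y_{t_i}\ne y_{t_{i+1}}$,*
*ii) $s_{t_i}\ne s'_{t_i}$, and*
*iii) $\max\{s_k,s'_k\}<1$ for some $k\in I_{i-1}$.*

**Proof.** The vector $w^\theta$ takes two values, and both give vertices of $F(w)$. These values are $y$ and $y'$ exactly when $z-z'$ or $z'-z$ is a 0-1 vector, that is, when i) holds for all $i$. So i) is necessary, and we assume it from now on. Then $\sigma(w)=(s+s')/2$ by Proposition 2.1 ii).

Each block is connected in $H(w)$. Since $\zeta_t$ is an integer exactly on the even blocks, no edge joins blocks of different parity. In particular, $I_{r-1}$ and $I_r$ lie in different components.

Put $u_k=s_{k+1}+d_{k+1}-y_{k+1}$, so that $s_k=u_k^+$ and $u_k>-1$. Define $u'_k$ likewise. Let $\underline u_k$ and $\bar u_k$ be the smaller and the larger of these two numbers.

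By i), the differences $z_t-z_k$ and $z'_t-z'_k$ are $\lceil\zeta_t-\zeta_k\rceil$ and $\lfloor\zeta_t-\zeta_k\rfloor$, in an order that depends only on $k$. Hence $\bar u_k-\underline u_k\le1$.

At the point $w$, we have $\Phi_{k+1}(a)\le\beta$ if and only if $a\le\max_{t>k}(D_t+\lfloor\beta-\zeta_t\rfloor)$. Taking $\beta=\zeta_k$ and $\beta=\zeta_k-\frac12$ gives

$$\Phi_{k+1}(a)\le\zeta_k\iff a\le D_k+\underline u_k,\qquad \Phi_{k+1}(a)<\zeta_k\iff a\le D_k+\bar u_k-1.$$

This has two consequences.

* If $\bar u_k\ge1$, then $\Phi_{k+1}<\zeta_k$ on $W_k$. So $k$ is not tied to any node. Also $k$ belongs to no set $T_j(a)$, so no node is tied to $k$.
* If $\bar u_k<1$ and $\bar u_k-\underline u_k<1$, then $(D_k+\bar u_k-1,D_k+\underline u_k]$ meets $W_k$. So $k$ is tied to a later node.

Suppose that iii) fails for some $i$. By the first consequence, $I_{i-1}$ is a component by itself. As $i-1\le r-2$, there are at least three components.

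Suppose that ii) fails for some $i$. Exchange the coordinates of $y$ and $y'$ after period $t_i$. The recursion of Proposition 2.1 i) shows that the later stocks are exchanged as well, while the earlier ones are unchanged. This gives two other vertices with the same midpoint, so $y$ and $y'$ are not adjacent.

Conversely, suppose that ii) and iii) hold. Fix $i$ and put $t=t_i$. Then

$$u_{t-1}-u'_{t-1}=s_t-s'_t\pm1,\qquad 0<|s_t-s'_t|\le1.$$

The left side has absolute value at most 1, so it has absolute value less than 1. The two plans agree within $I_{i-1}$, so $|u_k-u'_k|$ cannot grow as $k$ decreases through this block.

Let $k$ be the last index of $I_{i-1}$ with $\bar u_k<1$. By the second consequence, $k$ is tied to a later node. By the first, that node is not in $I_{i-1}$. Thus each of $I_0,\dots,I_{r-2}$ is joined to a later block, and $H(w)$ has exactly two components. ∎

For $P_n$, condition iii) is automatic, and ii) says that the plans have no common set-up between $t_i$ and $t_{i+1}$. This recovers [7, Theorem 3.2].

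## 4 The Face of Optimal Solutions

Let $h\ge0$, put $h_n=0$, and let $f$ be arbitrary. Define $V_0(x)=h_0x^+$ and, for $x\ge0$,

$$V_{k+1}(x)=h_{k+1}x+\min_{j\in\{0,\dots,v_{k+1}\}}\{f_{k+1}j+V_k(x+d_{k+1}-j)\}.\tag{8}$$

For $x<0$ set $V_{k+1}(x)=V_{k+1}(0)$. By Proposition 2.1 i), the optimal value is $V_n(0)$. Each $V_k$ is continuous and nondecreasing.

Let $\Delta_k(x)=V_k(x)-V_k(x-1)$. Monotonicity of such differences is a familiar device in batch-ordering models; compare [12]. We also need a bound on the number of their breakpoints.

**Proposition 4.1** *Each $\Delta_k$ is nondecreasing and piecewise linear, with at most $4k+2$ breakpoints. All the $\Delta_k$ can be computed in $O(n^2)$.*

**Proof.** The assertion is clear for $\Delta_0$. Assume it for $\Delta_k$, and write $d,f,h,v$ for the data of period $k+1$. Let

$$\tilde V(x)=\min_{j\in\{0,\dots,v\}}\{fj+V_k(x-j)\},\qquad \tilde\Delta(x)=\tilde V(x)-\tilde V(x-1).$$

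The function $V_k$ is convex along each set $x+Z$. Therefore:

* if $\Delta_k(x)\le f$, then $j=0$ is optimal at both $x$ and $x-1$;
* if $\Delta_k(x-v)\ge f$, then $j=v$ is optimal at both;
* otherwise, both minima are attained at a common argument of $V_k$.

It follows that

$$\tilde\Delta(x)=\mathrm{median}\{\Delta_k(x-v),\,f,\,\Delta_k(x)\}.$$

So $\tilde\Delta$ arises from $\Delta_k$ by inserting a horizontal segment of length $v$ at height $f$. If $f$ is outside the range of $\Delta_k$, the graph is merely shifted by $v$ or left unchanged. At most two breakpoints are added, and the old ones move by integers.

Now $\Delta_{k+1}$ vanishes for $x\le0$, and

$$\Delta_{k+1}(x)=\begin{cases}hx+\tilde V(x+d)-\tilde V(d),&0\le x\le1,\\ h+\tilde\Delta(x+d),&x\ge1.\end{cases}$$

It is continuous and nondecreasing on each piece, and hence nondecreasing.

Write $\tilde\Delta(x)=\sum_i\kappa_i(x-\alpha_i)^+$ with $\alpha_i\ge0$. Since $\tilde V(x)=\tilde V(0)+\sum_{j\ge0}\tilde\Delta(x-j)$, the right slope of $\Delta_{k+1}$ on $[0,1)$ is

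$$h+\sum_i\kappa_i(\lfloor x+d-\alpha_i\rfloor+1)^+.$$

Apart from 0 and 1, the breakpoints of $\Delta_{k+1}$ therefore come from the $\alpha_i$, at most one from each. This breakpoint is $\alpha_i-d$ if $\alpha_i-d>1$, and is the fractional part of $\alpha_i-d$ otherwise.

Keep the breakpoints in two lists, one sorted by value and one by fractional part. The second list is only rotated, apart from the new entries and the removal of redundant ones, and it supplies the order within $(0,1)$. So each step takes $O(n)$. ∎

For $0\le k<n$, define thresholds $p_k\le q_k$, possibly infinite, by

$$p_k=\inf\{x:\Delta_k(x)\ge f_{k+1}\},\qquad q_k=\sup\{x:\Delta_k(x)\le f_{k+1}\}.$$

Put

$$\rho_k^-=\min_{t>k}\,(z_t+\lceil D_k+p_k-1-D_t\rceil),\qquad \rho_k^+=\min_{t>k}\,(z_t+\lfloor D_k+q_k-D_t\rfloor).$$

Then $\rho_k^-\le\rho_k^+$. Let $\langle\rho\rangle_k$ denote the point of $[z_{k+1}-v_{k+1},z_{k+1}]$ nearest to $\rho$.

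**Theorem 4.2** *Let $h\ge0$ and $y\in B$. Then $(\sigma(y),y)$ minimizes $hs+fy$ over $Q_n$ if and only if*

$$\langle\rho_k^-\rangle_k\le z_k\le\langle\rho_k^+\rangle_k\qquad\text{for }0\le k<n.\tag{9}$$

*If $h>0$, a description (2) of the optimal face can be found in $O(n^2)$.*

**Proof.** An integer $y$ is optimal exactly when each $y_{k+1}$ attains the minimum in (8) at $x=\sigma_{k+1}(y)$. Let

$$u_k=\sigma_{k+1}(y)+d_{k+1}-y_{k+1}=\max_{t>k}\{D_t-D_k-z_t+z_k\}.$$

By convexity, the minimum is attained if and only if both of the following hold:

* $y_{k+1}=v_{k+1}$ or $u_k\le q_k$;
* $y_{k+1}=0$ or $u_k+1\ge p_k$.

The two inequalities are equivalent to $z_k\le\rho_k^+$ and $z_k\ge\rho_k^-$. This proves (9) for integer $y$.

By Proposition 2.1 ii), a general $y$ is optimal exactly when every $y^\theta$ is. Rounding commutes with minima, maxima and integer shifts. Moreover, $\alpha\le\beta$ holds if and only if $\lfloor\alpha+\theta\rfloor\le\lfloor\beta+\theta\rfloor$ for all $\theta$. So (9) holds for every $y^\theta$ exactly when it holds for $y$.

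Now normalize $z_n=0$ instead of $z_0=0$. The interval (9) for $z_k$ is nonempty and depends only on $z_{k+1},\dots,z_n$. Thus every solution of the last constraints extends to an optimal solution. For $k=n-1,\dots,0$, choose the midpoint of this interval, and let $y^*$ be the result. This takes $O(n^2)$.

A point lies in the relative interior of a convex set if its projection lies in the relative interior of the projected set, and the point lies in the relative interior of its fibre [9, Theorem 6.8]. Applying this one coordinate at a time shows that $y^*$ is in the relative interior of the set of optimal $y$. If $h>0$, every optimal point has $s=\sigma(y)$, so the optimal face is $F(y^*)$. Theorem 2.6 i) describes it. ∎

## 5 Concluding Remarks

The faces of $Q_n$ are governed by a periodic front, which in each period either stays unchanged or gains one point and loses a run of consecutive points. Without capacities the front always gains a point, which explains the Catalan numbers in [7]. The possibility of leaving it unchanged raises the growth constant from 4 to 5.

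In the 0-1 case we have placed the largest number of bounded $n$-dimensional faces between constant multiples of $5^n/n^3$ and $5^n/n^{3/2}$, but we have not determined the polynomial factor. Backlogging is also not covered. There the minimal stocks and backlogs are no longer functions of $y$, so a further idea appears to be needed.
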